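# Minimal Coherent Subcompositions in High-Dimensional Log-Contrast Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression analysis of microbiome data often ends with a short list of taxa, whose abundances are renormalized and analyzed again. The log-contrast model guarantees the same coefficients if the list contains every relevant taxon, but weak effects cannot all be detected. This paper asks how many taxa a selection rule must keep for the second analysis to target the original coefficients within $\varepsilon\sigma/\sqrt n$. There are $p$ taxa and $s$ nonzero coefficients, and neither a minimum signal strength nor a sparse precision matrix is assumed. For one prespecified taxon, the minimax size is of order $(s/\varepsilon)^2\{\log(p\varepsilon^2/s^2)\}^{1/2}$. The logarithmic factor is caused by the zero-sum constraint and is absent in ordinary regression. For all retained taxa at once, with failure probability $\delta$, the size is $(1/\varepsilon)^{\Theta(s/\delta)}(\log p)^{\Theta(1)}$. If a coefficient must also survive the addition of further taxa, sparsity gives no reduction in size. The upper bounds are attained by a randomized forward selection guided by the de-biased Lasso, which also yields valid least squares confidence intervals from the selected subcomposition.

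**Keywords:** De-biased Lasso; Log-contrast model; Minimax lower bound; Omitted variable bias; Randomized selection; Subcompositional coherence.

## 1 Introduction

Sequencing studies of the microbiome report relative abundances, so the values recorded for a taxon depend on which other taxa are included. Taxa are routinely discarded, either by variable selection or in the design of a smaller follow-up panel. The principle of subcompositional coherence (Aitchison, 1986) asks that conclusions about the remaining taxa be unaffected.

The log-contrast model (Aitchison and Bacon-Shone, 1984) addresses this by making the regression coefficients sum to zero. Lin et al. (2014) introduced a constrained Lasso for the model. Shi, Zhang and Li (2016) de-biased that estimator and obtained confidence intervals when $s=o(\sqrt n/\log p)$. They motivated the constraints by the wish to recompute the composition within the selected taxa. The constraint makes this harmless if every discarded taxon has coefficient zero. However, their inference is designed to allow effects too weak to be selected. Discarding such taxa can move the remaining coefficients by many standard errors.

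This paper determines how large a subcomposition must be to prevent this. The answer is nearly quadratic in $s$ for the coefficient of one taxon, and exponential in $s$ for the coefficients of all retained taxa. Agreement with all larger compositions cannot be guaranteed by any small subcomposition.

The closest earlier work concerns particular selection rules in unconstrained regression. Post-double selection (Belloni, Chernozhukov and Hansen, 2014) preserves one coefficient, provided that its covariate has an approximately sparse regression on the others. Markov neighborhood regression (Liang, Xue and Jia, 2022) assumes a sparse precision matrix. Zhao, Witten and Shojaie (2021) justified refitting after the Lasso under conditions on the signal strengths. Wüthrich and Zhu (2023) gave lower bounds on the omitted variable bias of two Lasso-based procedures. The upper bounds below need none of these assumptions on covariate sparsity or signal strength, and the matching lower bounds apply to every selection rule.

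Section 2 defines three forms of coherence. Section 3 gives the selection algorithms, and Section 4 states the minimal sizes and a consequence for inference. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Regression Models for Subcompositions

### 2.1 The log-contrast model on a subset of taxa

Let $Z$ be the $n\times p$ matrix of log relative abundances, treated as fixed, and suppose that
$$
Y=Z\beta+\sigma g,\qquad 1^\top\beta=0,\qquad \|\beta\|_0\le s,\qquad g\sim N(0,I_n). \tag{1}
$$
Throughout, $s\ge3$ and $\sigma$ is known. For $S\subset\{1,\dots,p\}$, let $\mathcal H_S$ be the space of zero-sum vectors supported on $S$. The constrained least squares fit on the renormalized subcomposition $S$ is unbiased for
$$
\beta^S=\operatorname*{argmin}_{b\in\mathcal H_S}\|Z(\beta-b)\|_2. \tag{2}
$$
This is the constrained version of the submodel target of Berk et al. (2013).

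Adding a constant to a row of $Z$ changes neither (1) nor (2). Let $\sqrt nX$ be any matrix obtained in this way, such as the centered log-ratio (CLR) matrix. Every real matrix $X$ arises from some compositional data set. Divide $Y$ by $\sigma$ and put
$$
\theta=\sqrt n\beta/\sigma,\qquad \theta^S=\sqrt n\beta^S/\sigma,\qquad \Gamma=X^\top X.
$$
Then $Y=X\theta+g$, and standard errors are of order one. The columns of $X$ are denoted by $X_l$. For a matrix, $\|\cdot\|_2$ is the operator norm and $|\cdot|_\infty$ is the largest absolute entry.

### 2.2 Conditions on the design

Fix $\kappa\ge8$ and an integer $m$ with $2\le m\le c_0\min\{p,n/\log p\}$, where $c_0=c_0(\kappa)$ is sufficiently small. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.

**Condition 1.** There is a symmetric matrix $\Sigma$ with eigenvalues in $[2/\kappa,\kappa/2]$ such that $\|(\Gamma-\Sigma)_{SS}\|_2\le\kappa^{-1}\sqrt{|S|/m}$ whenever $|S|\le m$.

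**Condition 2.** There is an $n\times p$ matrix $W$ such that $|W^\top X-I_p|_\infty\le m^{-1/2}$, and $\|W_S\|_2^2\le\kappa$ whenever $|S|\le m$.

By Condition 1, the eigenvalues of $\Gamma_{SS}$ lie in $[1/\kappa,\kappa]$ for $|S|\le m$. Condition 2 supplies the matrix used for de-biasing. Both follow from the distributional assumptions of Shi, Zhang and Li (2016, Conditions 3 and 4).

**Lemma 1.** *Suppose that the rows of the CLR matrix $\sqrt nX$ are independent and identically distributed, with mean zero and bounded sub-Gaussian norm. Suppose that their covariance has $p-1$ nonzero eigenvalues, bounded away from zero and infinity. For suitable $\kappa$ and $c_0$ depending only on these bounds, Conditions 1 and 2 hold with probability at least $1-2/p$.*

### 2.3 Three forms of coherence

Taxon 1 is the taxon of interest. A *rule of size $k\le m$* is a possibly randomized function $\widehat S$ of $(X,Y)$ with $1\in\widehat S$ and $|\widehat S|\le k$. Define
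$$
D_1(S)=|\theta^S_1-\theta_1|,\qquad
D_2(S)=\max_{l\in S}|\theta^S_l-\theta_l|,\qquad
D_3(S)=\max_{S'\supset S,\ |S'|\le m}|\theta^{S'}_1-\theta_1|.
$$
These measure the incoherence for one taxon, for all retained taxa, and for one taxon across larger compositions.

Let $\varepsilon>0$ and $0<\delta\le1/10$. Define $k_i$ as the smallest $k$ such that, for every $X$ satisfying Conditions 1 and 2, some rule of size $k$ has
$$
\mathbb P_\theta\{D_i(\widehat S)\le\varepsilon\}\ge1-\delta\quad\text{for all $s$-sparse zero-sum }\theta.
$$
Set $k_i=\infty$ if no $k\le m$ suffices.

The following vectors, padded with zeros outside $S$, and scalars describe the bias:
$$
v^S=\Gamma_{SS}^{-1}e_1,\quad x^S=\Gamma_{SS}^{-1}1,\quad \phi^S=1^\top x^S,\quad z^S=x^S_1/\phi^S,\quad u^S=v^S-z^Sx^S.
$$
Lemma 2 in the Appendix shows that
$$
\theta^S_1-\theta_1=\sum_{l\notin S}(\Gamma u^S)_l\,\theta_l+z^S\sum_{l\notin S}\theta_l. \tag{3}
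$$
The first sum is an omitted variable bias of the usual kind. The second is specific to compositions. It involves every omitted taxon, even one that is uncorrelated with all retained taxa.

## 3 Penalized Estimation and Randomized Selection

Put $L=\{\log(p\varepsilon^2/s^2)\}^{1/2}$. The first algorithm applies the de-biasing step of Zhang and Zhang (2014) and Javanmard and Montanari (2014) to the constrained Lasso, as in Shi, Zhang and Li (2016). It uses two independent copies of the response, obtained by adding and subtracting noise (Tian and Taylor, 2018; Rasines and Young, 2023).

> **Algorithm 1.** *Screening and weights.*
>
> **Input:** $Y$, $X$, and a matrix $W$ satisfying Condition 2. **Output:** $U$ and $w$.
>
> 1. Draw $\tilde g\sim N(0,I_n)$ and set $Y'=Y+\tilde g$, $Y''=Y-\tilde g$.
> 2. Let $\widehat\theta$ minimize $\frac12\|Y'-Xb\|_2^2+\lambda\|b\|_1$ subject to $1^\top b=0$, where $\lambda=6\sqrt{\kappa\log p}$.
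> 3. Set $y'=\widehat\theta+W^\top(Y'-X\widehat\theta)$ and $y''=\widehat\theta+W^\top(Y''-X\widehat\theta)$.
> 4. Set $U=\{l:|y'_l|>1+2\sqrt\kappa L\}$ and $w_l=1+(y''_l)^2$.

The second algorithm grows a set $S_t$ in continuous time. Its rates $q_l(t)\ge0$ may depend on $X$ and on the path up to time $t$, but not otherwise on the data. The *exposure* of taxon $l$ is
$$
G_l(t)=\int_0^tq_l(u)\,1\{l\notin S_u\}\,du.
$$

> **Algorithm 2.** *Forward selection stopped at a random time.*
>
> **Input:** $w$, a starting set $S_0\ni1$, rates $q_l$, a horizon $t_0$, and $k$. **Output:** $\widehat S$.
>
> 1. For $0\le t\le t_0$, add each $l\notin S_t$ at rate $w_lq_l(t)$. Once $|S_t|\ge m$, set all $q_l$ to zero.
> 2. Draw $t^*$ uniformly from $[0,t_0]$.
> 3. Return $S_{t^*}$ if $2\le|S_{t^*}|\le k$, and $\{1,2\}$ otherwise.

A taxon enters at most once, so it is unlikely to be both omitted and influential at a random time. This idea is related to ball growing with a random radius (Linial and Saks, 1993). Sampling according to the current fit is related to the adaptive sampling of Deshpande et al. (2006).

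## 4 Minimal Sizes of Coherent Subcompositions

### 4.1 One taxon

Let $K=M(s/\varepsilon)^2$, where $M=M(\kappa,\delta)$ is large. Form a reference set $R$ by including each $l\ne1$ independently with probability $KL/p$. Run Algorithm 2 with
$$
S_0=\{1\}\cup U\cup R,\qquad t_0=1,\qquad q_l(t)=K\,a_l(S_t)^2, \tag{4}
$$
where $a_l(S)=(\Gamma u^S)_l\,1\{|(\Gamma u^S)_l|>\kappa/\sqrt m\}$.

**Theorem 1.** *Let $\varepsilon\le1$. There is a constant $C_\delta=C(\kappa,\delta)$ such that, if $m\ge C_\delta(s/\varepsilon)^2\log p$, then*
$$
c\,\frac{s^2}{\varepsilon^2}\sqrt{\log\frac{p\varepsilon^2}{s^2}}\ \le\ k_1\ \le\ C_\delta\,\frac{s^2}{\varepsilon^2}\sqrt{\log\frac{p\varepsilon^2}{s^2}}.
$$
*Rule (4) attains the upper bound. If the zero-sum constraint is removed from (1) and (2), the minimal size is instead of order $(s/\varepsilon)^2$.*

The two terms of (3) explain the rate. Keeping $K$ suitable controls reduces the first to order $s/\sqrt K$. The weights given to these controls can sum to order $\sqrt K$, and the constraint spreads the opposite weight over the $k$ retained taxa. Thus $z^S$ can be of order $\sqrt K/k$. Undetectable coefficients can sum to order $sL$, so the second term is of order $sL\sqrt K/k$. Both terms are of order $\varepsilon$ when $K\asymp(s/\varepsilon)^2$ and $k\asymp KL$.

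Theorem 1 leads to a confidence interval computed from the selected subcomposition alone.

**Corollary 1.** *Let $0<\tau\le1$ and draw an independent $g^\circ\sim N(0,I_n)$. Select $\widehat S$ by applying rule (4) to $(Y+g^\circ/\sqrt\tau)/\sqrt{1+1/\tau}$ with tolerance $\varepsilon/\sqrt{1+1/\tau}$, assuming that Theorem 1 applies at this tolerance. Let $\widetilde\theta_1$ be the coefficient of taxon 1 in the constrained least squares fit of $Y-\sqrt\tau g^\circ$ on $\widehat S$. Then*
$$
\widetilde\theta_1\pm\Phi^{-1}(1-\alpha/2)\{(1+\tau)u^{\widehat S}_1\}^{1/2}
$$
*covers $\theta_1$ with probability at least $1-\alpha-\delta-\sqrt\kappa\,\varepsilon$.*

In the setting of Lemma 1, suppose that $s=o(\sqrt n/\log p)$ and $s^2\log p=o(p)$. Then $\tau$, $\varepsilon$ and $\delta$ can tend slowly to zero. Refitting on a subcomposition is therefore valid under the sample size condition that Shi, Zhang and Li (2016) require for the de-biased estimator.

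### 4.2 All retained taxa

Each taxon added as a control needs controls of its own, and it is not evident that this process can be stopped. Let $P_S$ be the projection onto the column space of $X_S$, and put
$$
h_l(S)=\|P_SX_l\|_2^2\;1\{\|P_SX_l\|_2^2>\kappa|S|/m\}.
$$
For large $M=M(\kappa)$, let $k_0=\lceil M\{sL/(\varepsilon\delta)\}^2\rceil$ and run Algorithm 2 with
$$
S_0=U\cup\{1,\dots,k_0\},\qquad t_0=M(s/\delta)\log(1/\varepsilon),\qquad q_l(t)=h_l(S_t)+G_l(t). \tag{5}
$$

**Theorem 2.**

1. *Let $\varepsilon\le1/2$ and $\bar k=\varepsilon^{-Cs/\delta}\log p$. If $m\ge\bar k^2$, then $k_2\le\bar k$. Rule (5) attains this bound, even if the maximum in $D_2$ is replaced by the Euclidean norm.*
2. *For every $\varepsilon>0$, $k_2\ge c\min\{m,\exp(c\,s\,e^{-C\varepsilon^2}/\delta)\}$. For $\varepsilon\le1/2$, also $k_2\ge c\,\varepsilon\min\{m,\varepsilon^{-cs/\delta}\}$.*

*Consequently, under the assumptions of part 1,*
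$$
\log k_2\asymp\frac s\delta\log\frac1\varepsilon+\log\log p.
$$

The size is exponential in $s$ for every fixed tolerance, however large, until it reaches the order of $m$. It is also exponential in $1/\delta$, so the failure probability cannot be reduced cheaply.

### 4.3 Larger compositions

The literal form of the coherence principle asks that adding other taxa leave the result unchanged. Sparsity does not help with this requirement.

**Theorem 3.** *For every $\varepsilon>0$, $k_3\ge c\,m\,e^{-C\varepsilon^2}$. This holds even if $\theta$ is known to have only two nonzero entries.*

For fixed $\varepsilon$ and the largest permitted $m$, this bound is of order $\min\{p,n/\log p\}$.

## 5 Discussion

The zero-sum constraint makes the log-contrast model coherent, but selection has a further cost when effects are weak. For one coefficient this cost is polynomial, and the constraint itself increases it, because many reference taxa are needed. A single subcomposition that is reliable for all of its members can be exponentially larger. When only a few coefficients are of interest, these results favor a separate subcomposition for each.

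The bounds are worst-case statements, their constants have not been optimized, and no numerical study is reported. The algorithms use $s$, $\sigma$, $\kappa$ and $m$. The matrix $W$ solves a convex feasibility problem with exponentially many constraints, and no polynomial-time construction is claimed. Two questions are left open: the sharp order of $k_2$ when $\varepsilon$ grows with $s$, and the order of $k_1$ in the model of Shi, Zhang and Li (2016) with many within-group constraints.

## Appendix

Lemmas 2–5 are used for the upper bounds. Lemmas 6 and 7 prepare the lower bounds. Write $A$ for the support of $\theta$.

One published bound is needed (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For $n$ independent copies of a sub-Gaussian vector in $\mathbb R^d$ and $d+t\le n$, the empirical second moment matrix is within $C\sqrt{(d+t)/n}$ of its mean in operator norm, with probability at least $1-2e^{-t}$. Here $C$ depends only on the sub-Gaussian norm. For vectors of dimension at most $2p$, take $t=2d\log(2p)$ and apply a union bound over coordinate sets. With probability at least $1-2/p$,
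$$
\text{every principal submatrix of order $d\le m$ deviates by at most }C\sqrt{d\log p/n}. \tag{6}
$$

**Lemma 2.** *Let $1\in S$ and $|S|\le m$. Then (3) holds, and*
$$
\sum_la_l(S)^2\le\kappa^2,\qquad \sum_lh_l(S)\le\kappa|S|, \tag{7}
$$
$$
\|(\theta^S-\theta)_S\|_2\le C_1\sum_{l\notin S}\sqrt{h_l(S)}\,|\theta_l|+C_1\Big(\sqrt{|S|/m}+|S|^{-1/2}\Big)\|\theta_{S^c}\|_1, \tag{8}
$$
*where $C_1$ depends only on $\kappa$. If $16\kappa^2|S|\le m$, then $f=\Gamma x^S$ satisfies*
$$
\sum_lf_l^2\,1\{|f_l|>1/4\}\le\kappa^2|S|. \tag{9}
$$

**Proof.** By construction, $u^S\in\mathcal H_S$ and $(\Gamma u^S)_S=e_1-z^S1$. Thus $\langle\Gamma u^S,b\rangle=b_1$ for all $b\in\mathcal H_S$. The normal equations for (2) give $\theta_1^S=\langle\Gamma u^S,\theta^S\rangle=\langle\Gamma u^S,\theta\rangle$. Together with $1^\top\theta=0$, this proves (3).

Also, $\|Xu^S\|_2^2=u_1^S\le\sqrt\kappa\|Xu^S\|_2$, so $\|Xu^S\|_2^2\le\kappa$. Moreover, $\|Xx^S\|_2^2=\phi^S\in[|S|/\kappa,\kappa|S|]$.

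If every $m$ of a collection of nonnegative numbers sum to at most $B$, then fewer than $m$ of them exceed $B/m$, and those that do sum to at most $B$. By Condition 1, this applies to $(\Gamma u^S)_l^2$ with $B=\kappa^2$, to $\|P_SX_l\|_2^2$ with $B=\kappa|S|$, and to $f_l^2$ with $B=\kappa^2|S|$. This proves (7) and (9).

Finally, let $b=\Gamma_{SS}^{-1}X_S^\top X_{S^c}\theta_{S^c}$, so that $\|b\|_2\le\sqrt\kappa\sum_{l\notin S}\|P_SX_l\|_2|\theta_l|$. Solving the normal equations gives
$$
(\theta^S-\theta)_S=b-(1^\top b-1^\top\theta_{S^c})\,x^S/\phi^S.
$$
Now $\|x^S\|_2/\phi^S\le\kappa/\sqrt{|S|}$ and $\|P_SX_l\|_2\le\sqrt{h_l(S)}+\sqrt{\kappa|S|/m}$. These bounds yield (8). $\square$

The errors $g'=Y'-X\theta$ and $g''=Y''-X\theta$ are independent $N(0,2I_n)$ vectors. Let $\mathcal E=\{\|X^\top g'\|_\infty\le\lambda/2\}$. A union bound gives $\mathbb P(\mathcal E^c)\le2/p$.

**Lemma 3.** *Suppose that $\varepsilon\le1$, $L\ge1$ and $m\ge Cs^2\log p$. Then $y'=\theta+r+W^\top g'$ and $y''=\theta+r+W^\top g''$, where $r$ is determined by $Y'$ and $\|r\|_\infty\le1$ on $\mathcal E$. Furthermore,*
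$$
\mathbb E(|U|1_{\mathcal E})\le3(s/\varepsilon)^2,\qquad \mathbb E(\|\theta_{U^c}\|_11_{\mathcal E})\le CsL,\qquad \mathbb E(\theta_l^2/w_l\mid Y')\le C\ \text{ on }\mathcal E.
$$

**Proof.** The first step is the usual Lasso argument (Bickel, Ritov and Tsybakov, 2009). Put $b=\widehat\theta-\theta$. Since $\theta$ is feasible, on $\mathcal E$
$$
\|Xb\|_2^2+\lambda\|b\|_1\le4\lambda\|b_A\|_1.
$$
Split $b$ into blocks of $m$ entries in decreasing order of magnitude, and let $b^0$ be the first block. The Euclidean norms of the other blocks sum to at most $\|b\|_1/\sqrt m$. Hence
$$
\|b\|_1\le4\sqrt s\|b^0\|_2\le4\sqrt{\kappa s}\|Xb\|_2+4\kappa\sqrt{s/m}\,\|b\|_1.
$$
Since $\|Xb\|_2^2\le3\lambda\|b\|_1$ and $m\ge64\kappa^2s$, it follows that $\|b\|_1\le192\kappa s\lambda$. Thus $r=(I_p-W^\top X)b$ has $\|r\|_\infty\le1$.

Each $W_l^\top g'$ has variance at most $2\kappa$. For $l\notin A$, this gives $\mathbb P(\{l\in U\}\cap\mathcal E)\le2e^{-L^2}$. For $l\in A\setminus U$, on $\mathcal E$ one has $|\theta_l|\le2+2\sqrt\kappa L+|W_l^\top g'|$. Summation gives the first two bounds. The third follows from $|\theta_l|\le|y''_l|+1+|W_l^\top g''|$, which implies $\theta_l^2/w_l\le3+3(W_l^\top g'')^2$. $\square$

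Conditionally on $Y'$, $Y''$ and $S_0$, the expectation of $w_lG_l(t_0)$ is the probability that $l$ enters during $(0,t_0]$. Therefore
$$
\mathbb E\{G_l(t_0)\mid Y',Y'',S_0\}\le1/w_l. \tag{10}
$$
The next lemma controls the size of the set, although the weights are dependent and the rates adapt to earlier entries.

**Lemma 4.** *Assume the conditions of Lemma 3, and let $(Y',S_0)$ be independent of $Y''$. Put $G=\sum_lG_l$. For $b>0$, on $\mathcal E$ the following holds with conditional probability at least $1-2^{s/2}e^{-b}$ given $(Y',S_0)$:*
$$
|S_t\setminus S_0|\le s+b+CG(t)\quad\text{for all }t\le t_0.
$$

**Proof.** Let $\Pi$ project onto the column space of $W_A$, and condition further on $\Pi g''$. This fixes $w_l$ for $l\in A$. For $l\notin A$,
$$
w_l\le3+2(W_l^\top g'')^2\le C\exp\{(W_l^\top g'')^2/(16\kappa)\}.
$$
For a fixed $B\subset A^c$ with $|B|\le m$, Condition 2 gives
$$
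\|W_B^\top g''\|_2^2\le2\kappa\|\Pi g''\|_2^2+2\|W_B^\top(I-\Pi)g''\|_2^2.
$$
The last term is independent of $\Pi g''$ and stochastically at most $4\kappa\chi^2_{|B|}$. Thus, for a constant $C_2\ge1$, the conditional expectation satisfies
$$
\mathbb E\prod_{l\in B}w_l\le VC_2^{|B|},\qquad V=\exp(\|\Pi g''\|_2^2/8). \tag{11}
$$

Let $B_t=S_t\setminus(S_0\cup A)$, and let $\tau$ be the first time at which $|B_t|\ge eC_2G(t)+b$. Let $\mathbb P_0$ be the law of the path when $w_l$ is replaced by 1 for all $l\notin A$. This law does not depend on $(I-\Pi)g''$. For fixed $w$, the likelihood ratio relative to $\mathbb P_0$ of the path stopped at $\tau\le t_0$ is (Brémaud, 1981, Chapter VI)
$$
\prod_{l\in B_\tau}w_l\,\exp\Big\{-\sum_{l\notin A}(w_l-1)G_l(\tau)\Big\}\le\prod_{l\in B_\tau}w_l.
$$
By Fubini's theorem and (11),
$$
\mathbb P(\tau\le t_0)\le V\,\mathbb E_0\big(C_2^{|B_\tau|};\ \tau\le t_0\big).
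$$
Under $\mathbb P_0$, the process $|B_t|$ has intensity at most $G'(t)$. Hence $(eC_2)^{|B_t|}\exp\{-eC_2G(t)\}$ is a supermartingale starting at 1. Its value at $\tau$ is at least $C_2^{|B_\tau|}e^b$, so $\mathbb P(\tau\le t_0)\le Ve^{-b}$. Averaging over $\Pi g''$ and using $\mathbb EV\le2^{s/2}$ completes the proof. $\square$

**Lemma 5.** *Let $R$ contain each $l\ne1$ independently with probability $\pi$. There is a nonnegative function $\Xi$ of $R$, with $\mathbb E\Xi\le C\pi^2p$, such that every $S\supset R\cup\{1\}$ with $|S|\le m$ satisfies*
$$
|z^S|\le C\Big(\frac{\sqrt{|S\setminus R|}+\sqrt\Xi}{|S|}+\frac1{\sqrt m}\Big).
$$

**Proof.** Let $\zeta$ be the indicator vector of $R$ and $\Sigma_d$ the diagonal part of $\Sigma$. Put
$$
x=\Sigma_d^{-1}\zeta,\qquad N=(\Sigma-\Sigma_d)\Sigma_d^{-1},\qquad \bar\zeta=\zeta-\mathbb E\zeta,\qquad \eta=N\bar\zeta.
$$
Then $\Sigma x=\zeta+N\mathbb E\zeta+\eta$. The matrix $N$ has zero diagonal and $\|N\|_2\le C$.

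Since $\eta_l$ is independent of $\zeta_l$, one has $\mathbb E(\zeta_l\eta_l^2)\le C\pi^2$. Also $\eta_l^2\le C+V_l\le C+1+V_l^2$, where $V_l=\sum_{i\ne j}N_{li}N_{lj}\bar\zeta_i\bar\zeta_j$ satisfies $\mathbb EV_l^2\le C\pi^2$. Define
$$
\Xi=\|N\mathbb E\zeta\|_2^2+\sum_l\zeta_l\eta_l^2+\sum_lV_l^2.
$$
Then $\mathbb E\Xi\le C\pi^2p$. Treating the coordinates in $R$ and in $S\setminus R$ separately gives
$$
\|(\Sigma x-1)_S\|_2\le C\big(\sqrt{|S\setminus R|}+\sqrt\Xi\big).
$$
Condition 1 gives $\|((\Gamma-\Sigma)x)_S\|_2\le|S|/\sqrt m$. The result follows from $x^S-x=\Gamma_{SS}^{-1}(1-\Gamma x)_S$, $x_1=0$ and $\phi^S\ge|S|/\kappa$. $\square$

**Lemma 6.** *Let $X^0$ be a square matrix of order $p_0\le m$ with singular values in $[1/2,2]$. There is a design $X=\operatorname{diag}(X^0,X^F)$ satisfying Conditions 1 and 2. Its last $p-p_0\ge p/2$ columns, indexed by $F$, have squared norms at most 2.*

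**Proof.** Draw the $(n-p_0)\times(p-p_0)$ matrix $X^F$ with independent $N(0,1/(n-p_0))$ entries, and fix a realization satisfying (6). Take $\Sigma=\operatorname{diag}(X^{0\top}X^0,I)$ and $W=\operatorname{diag}((X^0)^{-\top},X^F)$. All claims follow when $c_0$ is small. $\square$

**Lemma 7.** *Let $Y=\mu+\rho X_j+g$, where $\mu$ is fixed and $j$ is uniform on a set $B$. Let $\psi_l\ge0$ be possibly randomized statistics with $\sum_{l\in B}\psi_l^2\le b$. Then*
$$
\mathbb E\psi_j\le\sqrt{b/|B|}\,\max_{l\in B}\exp(\rho^2\|X_l\|_2^2/2).
$$

**Proof.** Let $\Lambda_l$ be the likelihood ratio of $N(\mu+\rho X_l,I)$ to $\mathbb P_0=N(\mu,I)$. Apply the Cauchy–Schwarz inequality to $\mathbb E\psi_j=|B|^{-1}\sum_l\mathbb E_0(\psi_l\Lambda_l)$, using $\mathbb E_0\Lambda_l^2=\exp(\rho^2\|X_l\|_2^2)$. $\square$

### Proof of Theorem 1

Since $p\ge m\ge C_\delta(s/\varepsilon)^2\log p$, the number $L$ can be assumed larger than any given constant. Also $L^2\le\log p$ and $2/p\le\delta/10$.

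*Upper bound.* In this part $C$ may depend on $\delta$, but not on $M$. Write $S=S_{t^*}$. By (4) and (10),
$$
\mathbb E\big[a_l(S)^21\{l\notin S,\ |S|<m\}\mid Y',Y'',S_0\big]\le1/(Kw_l).
$$
Jensen's inequality and Lemma 3 now give
$$
\mathbb E\Big[\sum_{l\notin S}|a_l(S)\theta_l|;\ \mathcal E,\ |S|<m\Big]\le Cs/\sqrt K.
$$
By (7), $G(1)\le\kappa^2K$. Use Lemma 4 with $b=s+\log(10/\delta)$, Chebyshev's inequality for $|R|$, and Markov's inequality elsewhere. Each of the following six statements then fails on a subset of $\mathcal E$ of probability at most $\delta/10$:
$$
|U|\le CK,\qquad \|\theta_{U^c}\|_1\le CsL,\qquad KL/2\le|R|\le2KL,\qquad \Xi\le C(KL)^2/p,
$$
$$
|S_1\setminus S_0|\le CK,\qquad 1\{|S|<m\}\sum_{l\notin S}|a_l(S)\theta_l|\le Cs/\sqrt K.
$$
When they all hold, $|S\setminus R|\le CK$ and $|S|\le CKL<m$. Lemma 5 gives $|z^S|\le C\{1/(L\sqrt K)+1/\sqrt m\}$. Since $U\subset S$, identity (3) yields
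$$
D_1(S)\le\frac{Cs}{\sqrt K}+\Big(\frac\kappa{\sqrt m}+|z^S|\Big)CsL\le C\Big(\frac s{\sqrt K}+\frac{sL}{\sqrt m}\Big).
$$
This is at most $\varepsilon$ if first $M$ and then $C_\delta$ are chosen large.

*Lower bound.* Consider a rule of size $k\le c(s/\varepsilon)^2L$, with $c\le1$ small. Let $s'=\lfloor(s-1)/2\rfloor\ge s/4$, and now put
$$
N=\max\{1,\lfloor s'/(200\varepsilon^2)\rfloor\},\qquad K=s'N,\qquad a=1/(2\sqrt K).
$$
Let $J$ consist of $s'$ blocks of $N$ taxa each, not including taxon 1. Apply Lemma 6 with the columns
$$
X_1=e_1-a\sum_{l\in J}e_l,\qquad X_l=e_l\quad(l\in J).
$$
This block is within $1/2$ of the identity in operator norm. Designs in which one covariate is weakly correlated with many others also appear in Cai and Guo (2017).

For $S\ni1$, write $K'=|S\cap J|$, $\omega=1+a^2(K-K')\in[1,5/4]$ and $f=\Gamma x^S$. Direct calculation gives $v^S=(e_1+a1_{S\cap J})/\omega$ and $x_1^S=1^\top v^S=(1+aK')/\omega$. Hence
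$$
z^S\ge\frac{4(1+aK')}{5\kappa k}.
$$
For $l\in J\setminus S$, one has $(\Gamma v^S)_l=-a/\omega$ and $1-f_l=1+ax^S_1\le2$. For $l\in F$, one has $(\Gamma v^S)_l=0$. For $l\in S$, one has $f_l=1$.

Independently for $i\le s'$, draw $j_i$ uniformly from block $i$ and $l_i$ uniformly from $F$. With $\rho=L/3\ge8$, set
$$
\theta=\sum_{i\le s'}(e_1-e_{j_i})+\rho\sum_{i\le s'}(e_{l_i}-e_1).
$$
This vector is $s$-sparse and sums to zero. Take $S=\widehat S$ and let $O$ be the number of omitted $j_i$. The coefficient of $\theta_l$ in (3) is $(\Gamma v^S)_l+z^S(1-f_l)$, so
$$
\theta_1^S-\theta_1\ge\tfrac45aO+z^S\Big\{\rho\sum_i(1-f_{l_i})-2s'\Big\}. \tag{12}
$$

Apply Lemma 7 to $l_i$, conditionally on the other indices, with $\psi_l=|f_l|1\{|f_l|>1/4\}$. By (9) and $k/p\le Le^{-L^2}$,
$$
\mathbb E\psi_{l_i}\le\kappa\sqrt{2L}\,e^{-L^2/2+L^2/9}\le1/16.
$$
With probability at least $3/4$, therefore, $\sum_i|f_{l_i}|\le s'/2$. The expression in braces in (12) is then at least $\rho s'/4$.

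Call a block *light* if at most $N/200$ of its members are retained. Apply Lemma 7 to $j_i$, with $\psi_l$ the indicator that $l$ is retained and its block is light. It gives $\mathbb E\psi_{j_i}\le\sqrt{e/200}<1/8$. With probability at least $3/4$, at least half of the blocks are therefore not light or have $j_i$ omitted. In that case $O\ge s'/4$ or $K'\ge K/800$.

Both events occur with probability at least $1/2$, and then (12) gives
$$
D_1(S)\ge\min\Big\{\frac1{10}\sqrt{\frac{s'}N},\ \frac{c'sL\sqrt K}k\Big\}\qquad\text{and}\qquad D_1(S)\ge\frac{c'sL}k,
$$
where $c'=c'(\kappa)>0$. If $s'\ge200\varepsilon^2$, then $K\asymp(s/\varepsilon)^2$ and the first bound exceeds $\varepsilon$ for small $c$. Otherwise $s/\varepsilon$ is bounded by an absolute constant, and the second bound exceeds $\varepsilon$ for small $c$. The rule thus fails with probability at least $1/2$ for some fixed $\theta$.

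*Without the constraint.* For the upper bound, use the ordinary Lasso, take $R=\emptyset$, and replace $(u^S,z^S)$ by $(v^S,0)$. Identity (3) remains valid, Lemma 5 is not needed, and the same argument gives size $CK$. For the lower bound, use the same design with $\theta=-\sum_ie_{j_i}$, for which the bias is $aO/\omega$. If $s'\ge200\varepsilon^2$ and $k<K/800$, this exceeds $\varepsilon$ with probability at least $3/4$. If $s'<200\varepsilon^2$, the bound $k\ge1$ suffices. $\square$

### Proof of Corollary 1

The responses used for selection and refitting are independent. Given $\widehat S=S$, the estimate $\widetilde\theta_1=\langle Xu^S,Y-\sqrt\tau g^\circ\rangle$ has law $N(\theta_1^S,(1+\tau)u_1^S)$. For $l\in S\setminus\{1\}$, one has $1=\langle\Gamma u^S,e_1-e_l\rangle\le(2\kappa u_1^S)^{1/2}$. A shift of the mean by at most $\varepsilon$ therefore changes the coverage by at most $\sqrt\kappa\varepsilon$. By Theorem 1 and rescaling, $D_1(\widehat S)\le\varepsilon$ with probability at least $1-\delta$. $\square$

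### Proof of Theorem 2

*Part 1.* The assumption $p\ge m\ge\bar k^2$ implies the conditions of Lemma 3 and $2/p\le\delta/10$. By Lemmas 3 and 4, with probability at least $1-\delta/2$, the event $\mathcal E$ holds together with
$$
\|\theta_{U^c}\|_1\le CsL/\delta,\qquad |S_t|\le C\{k_0+G(t)\}\quad(t\le t_0).
$$
On this event, (5) and (7) give $G'\le G+\kappa|S_t|\le C(k_0+G)$. By Gronwall's inequality, $|S_{t_0}|\le Ck_0e^{Ct_0}\le\bar k<m$, provided that the constant in $\bar k$ is chosen after $M$. Since $k_0\le|S_t|\le\bar k\le\sqrt m$, the second term of (8) is at most $CsL/(\delta\sqrt{k_0})\le\varepsilon/2$.

It remains to bound the first term of (8). Put $b_l=2C_1|\theta_l|/\varepsilon$. Let $\tau_l$ be the first time at which $l\in S_t$, $|S_t|\ge m$ or $t=t_0$. Solving the differential equation $G_l'=G_l+h_l$ gives
$$
G_l(t_0)=G_l(\tau_l)=\int_0^{\tau_l}e^{\tau_l-t}h_l(S_t)\,dt.
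$$
For any $x\ge0$, bound the integrand below by 1 on the last $x$ units of time, and use the Cauchy–Schwarz inequality on the rest:
$$
\int_0^{\tau_l}\min\{1,b_l\sqrt{h_l(S_t)}\}\,dt\le x+b_l\sqrt{G_l(t_0)}\,e^{-x/2}.
$$
With $x=\log\{1+b_l^2G_l(t_0)\}$, the right side is at most $1+x$. By Jensen's inequality, (10) and Lemma 3, its conditional expectation given $Y'$ is at most $1+\log(1+C/\varepsilon^2)\le C\log(1/\varepsilon)$ on $\mathcal E$.

For nonnegative numbers $\xi_l$, one has $1\{\sum_l\xi_l>1\}\le\sum_l\min(1,\xi_l)$. Summing over $l\in A$ and averaging over $t^*$ gives
$$
\mathbb P\Big\{\mathcal E,\ |S_{t^*}|<m,\ \sum_{l\notin S_{t^*}}b_l\sqrt{h_l(S_{t^*})}>1\Big\}\le\frac{Cs\log(1/\varepsilon)}{t_0}\le\frac\delta2.
$$
Both terms of (8) are thus at most $\varepsilon/2$ with probability at least $1-\delta$.

*Part 2.* Suppose that size $k$ suffices. Two choices of a branching number $d$ and an amplitude $\rho$ will be used:
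$$
\text{(a)}\ \ d=2,\ \rho=16\varepsilon;\qquad\quad\text{(b)}\ \ d=\lfloor1/(100\varepsilon)\rfloor,\ \rho=1/10,\quad\text{if }\varepsilon\le1/200.
$$
In both cases $\rho>5(d+1)\varepsilon$. Put $s'=s-2\ge s/3$. It will be shown that
$$
k\ge\frac1{200d}\min\Big\{m,\ d^{\,s'e^{-4\rho^2}/(8\delta)}\Big\}. \tag{13}
$$
Choice (a) gives the first assertion of part 2, and also the second when $1/200<\varepsilon\le1/2$. Choice (b) gives the remaining case.

*The design.* Assume that $200dk\le m$, as otherwise (13) holds. Let $H$ be the smallest integer with $d^H\ge100k$. Take a complete $d$-ary tree of depth $H$ rooted at taxon 1, together with an isolated taxon 2. This graph has at most $2d^H\le m$ vertices. Let $\mathsf A$ be its adjacency matrix, and apply Lemma 6 with
$$
X^{0\top}X^0=I+\mathsf A/\{2(d+1)\}.
$$

*The prior.* Let $|l|$ denote the depth of vertex $l$, and put $\nu=3\delta e^{4\rho^2}$ and $\pi_l=\nu d^{-|l|}$. Draw a set $I$ of non-root tree vertices with probability proportional to $1\{|I|\le s'\}\prod_{l\in I}\pi_l$. Let $\rho_l=2\rho$ if $l$ is the first child of its parent, and $\rho_l=\rho$ otherwise. With independent uniform signs $\varsigma_l$ and a fixed $\Lambda>2\rho s+\varepsilon k$, set
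$$
\theta=\Lambda(e_2-e_1)+\sum_{l\in I}\varsigma_l\rho_l(e_l-e_1).
$$
Comparing the weights of $I$ and $I\setminus B$ shows that $\mathbb P(B\subset I)\le\prod_{l\in B}\pi_l$. Hence $\mathbb P(|I|\ge s')\le\nu H/s'$.

Call $I$ *crowded* if it contains two siblings, neither of which is a first child. This is impossible in case (a). In case (b), its probability is at most $\frac12\nu^2\sum_{j\ge1}d^{1-j}\le\nu^2\le1/10$.

*A necessary condition for coherence.* Let $S^\circ$ be the connected component of the root within $S=\widehat S$. Let $\partial$ be the set of omitted children of vertices in $S^\circ$. Every leaf outside $S^\circ$ descends from, or equals, a member of $\partial$. Thus
$$
\sum_{l\in\partial}d^{-|l|}\ge1-kd^{-H}\ge0.99. \tag{14}
$$

Suppose that $D_2(S)\le\varepsilon$. Then $\sum_{l\notin S}\theta_l=\sum_{l\in S}(\theta^S_l-\theta_l)\le\varepsilon k$, which forces $2\in S$. By the normal equations, $\Gamma(\theta-\theta^S)$ is constant on $S$. The coordinate of taxon 2 shows that this constant has absolute value at most $\varepsilon$. The rows of $\Gamma$ indexed by the tree have absolute sum at most $3/2$. Consequently, for each $j\in S^\circ$,
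$$
\Big|\sum_{l\in\partial,\ l\text{ a child of }j}\theta_l\Big|\le2(d+1)\cdot\tfrac52\varepsilon<\rho.
$$
Each such sum is an integer multiple of $\rho$, so it vanishes. It follows that $|I\cap\partial|\ne1$, and that $I\cap\partial=\emptyset$ unless $I$ is crowded. Since the rule fails with probability at most $\delta\le1/10$,
$$
\mathbb P(|I\cap\partial|=1)\le\delta,\qquad \mathbb P(I\cap\partial=\emptyset,\ |I|<s')\ge0.8-\nu H/s'. \tag{15}
$$

*Adding one effect.* Let $p_I$ be the density of $Y$ given $I$. For any $\mu$ and $b$, the equal mixture of $N(\mu+b,I_n)$ and $N(\mu-b,I_n)$ has likelihood ratio
$$
\cosh\langle b,Y-\mu\rangle\,e^{-\|b\|_2^2/2}\ge e^{-\|b\|_2^2/2}
$$
relative to $N(\mu,I_n)$. Since $\|X(e_l-e_1)\|_2^2\le2$, this gives $p_{I\cup\{l\}}\ge e^{-4\rho^2}p_I$ pointwise for $l\notin I$. If $|I|<s'$, adding $l$ multiplies the prior probability by $\pi_l$.

Fix $Y$ and the internal randomness of the rule, which together determine $\partial$. A set meeting $\partial$ exactly once has a unique representation $I\cup\{l\}$ with $l\in\partial$ and $I\cap\partial=\emptyset$. Summing over these representations, integrating, and using (14) gives
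$$
\mathbb P(|I\cap\partial|=1)\ge0.99\,\nu e^{-4\rho^2}\,\mathbb P(I\cap\partial=\emptyset,\ |I|<s').
$$
By (15), $1\ge2.97(0.8-\nu H/s')$. Hence $H\ge0.4s'/\nu\ge s'e^{-4\rho^2}/(8\delta)$. Since $d^{H-1}<100k$, inequality (13) follows.

*The order of $\log k_2$.* The upper bound is part 1. Under its assumptions $p\ge(s/\varepsilon)^4$, so $L^2\ge\frac12\log p$. Since $D_2\ge D_1$, Theorem 1 with $\delta=1/10$ gives $k_2\ge c\varepsilon^{-2}\sqrt{\log p}$. Multiplying by the second bound of part 2 gives $k_2^2\ge c\varepsilon^{-cs/\delta}\sqrt{\log p}$. Finally, $k_2\ge2$ because $\theta^{\{1\}}=0$, so the constant factor can be absorbed after taking logarithms. $\square$

### Proof of Theorem 3

Let $K$ be the largest power of two not exceeding $c_1m$, where $c_1=c_1(\kappa)$ is small. If there is none, the claim is trivial. Let $J$ and $J'$ be disjoint sets of $K$ taxa, not including taxon 1. Let $Q$ be the Sylvester–Hadamard matrix indexed by $J\times J'$ and scaled to be orthogonal. Its entries are $\pm K^{-1/2}$, and each column has at least $K/2$ positive entries. Apply Lemma 6 with
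$$
X_l=e_l\quad(l\in\{1\}\cup J'),\qquad X_i=e_i+\frac14\Big(\frac{e_1}{\sqrt K}+\sum_{l\in J'}Q_{il}e_l\Big)\quad(i\in J).
$$

Let $\theta=\rho(e_j-e_1)$, with $\rho=121\varepsilon$ and $j$ uniform on $J'$. Suppose that $k\le Ke^{-\rho^2}/8$. By Lemma 7, $j\notin\widehat S$ with probability greater than $1/2$. On that event, form $S'$ by adding to $\widehat S$ all $i\in J$ with $Q_{ij}>0$, and then enough taxa from $F$ to reach size $m$.

The number $(\Gamma v^{S'})_j$ is the coefficient $b_1$ of $X_1$ in the unconstrained regression of $X_j$ on $X_{S'}$. Put $B=S'\cap J$, and let $Q_0$ be the submatrix of $Q$ with rows $B$ and columns $J'\setminus S'$. The coordinates in $\{1\}\cup(J'\cap S')$ are fitted exactly. Hence $b_1=-1^\top b_B/(4\sqrt K)$, where $b_B$ minimizes $\|b_B\|_2^2+\|e_j-Q_0^\top b_B/4\|_2^2$. Thus
$$
b_B=\tfrac14(I+Q_0Q_0^\top/16)^{-1}Q_0e_j,\qquad \|b_B-Q_0e_j/4\|_2\le1/64.
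$$
Since $1^\top Q_0e_j\ge(K/2-k)/\sqrt K$,
$$
|(\Gamma v^{S'})_j|\ge\frac1{16}\Big(\frac12-\frac kK-\frac1{16}\Big)>\frac1{60}.
$$

The matrix $\Gamma$ is block diagonal, so the part of $x^{S'}$ outside $F$ has norm at most $C\sqrt K$. Also $\phi^{S'}\ge m/\kappa$. Therefore $|z^{S'}\{1-(\Gamma x^{S'})_j\}|\le CK/m\le1/120$ for small $c_1$. By (3), $D_3(\widehat S)\ge\rho/120>\varepsilon$. Hence $k_3>Ke^{-\rho^2}/8$. $\square$

### Proof of Lemma 1

Let $\Sigma_0$ be the CLR covariance, $\Omega$ its Moore–Penrose inverse, and $P=11^\top/p$. Take $\Sigma=\Sigma_0+P$ and $W=X\Omega$. Choose $\kappa\ge8$ so that the eigenvalues of $\Sigma$ lie in $[2/\kappa,\kappa/2]$. The rows of $\sqrt n(X,W)$ have bounded sub-Gaussian norm and second moment matrix
$$
\begin{pmatrix}\Sigma_0&I_p-P\\ I_p-P&\Omega\end{pmatrix}.
$$
Apply (6) to these rows, and note that $\|P_{SS}\|_2=|S|/p$, $|P|_\infty=1/p$ and $\|\Omega\|_2\le\kappa/2$. Since $m\le c_0\min\{p,n/\log p\}$, Conditions 1 and 2 follow for sufficiently small $c_0$. $\square$
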